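# Learning to Control Partially Observed Systems from One Observation per Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-efficient algorithms for partially observed Markov decision processes (POMDPs) learn from the joint law of several observations in the same episode. The most frugal of them, including OP-TENET of Cai, Yang and Wang (2022), keep three consecutive observations, the classical number needed to identify a hidden Markov model. We ask how many are needed for control, and prove that one suffices. Under the linear structure assumed for OP-TENET, a learner that sees a single step of each episode, chosen in advance, finds an $\epsilon$-optimal history-dependent policy in $\tilde O(1/\epsilon^2)$ episodes. The bound is polynomial in the horizon, the number of actions, the conditioning and the intrinsic dimensions. It holds although the model, and even the law of two consecutive observations, may be unidentifiable.

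We also identify the assumption that makes this possible. The linear structure constrains the law of the state given the *next* observation, a condition that later algorithms based on full trajectories do without. If it is dropped, a learner that sees $w$ consecutive steps of each episode can need $2^{H-2w-2}$ episodes, on a class where $O(H^2)$ full trajectories suffice.

## 1 Introduction

Learning a model with hidden states usually starts from three views of the state: a past, a present and a future observation. Triples identify a nondegenerate hidden Markov model, while pairs in general do not (Chang, 1996; Hsu et al., 2012; Anandkumar et al., 2012). Reinforcement learning has inherited this template. Jin et al. (2020) learn tabular POMDPs from triples. Cai, Yang and Wang (2022), henceforth CYW, treat infinite state and observation spaces. Their algorithm stores one triple per episode and uses it to estimate a finite-memory Bellman operator.

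Control asks for less than identification. The value of a policy is a sum of expectations, each involving a single step. This raises a question: *does a learner ever need to see two observations from the same episode?* The question is relevant whenever a policy runs locally with access to its own history, while its designer receives only cross-sectional data.

Such data cannot support the existing approach. Consider an observed fair bit that ignores the actions and is either frozen or resampled at each step. The two models have the same single-step laws under every policy, so neither the trajectory law nor the Bellman operator is identifiable. A policy could try to write its history into the state, but the effects of actions may be zero, arbitrarily small, or of opposite signs in different hidden states. Evaluating policies one at a time is possible, but even in the tabular case there are doubly exponentially many.

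We make three contributions.

1. We prove that one step per episode suffices under the two structural assumptions of CYW (Theorem 4.1). We assume nothing about reachability, mixing or the size of action effects, and we do not need their kernel assumption. To our knowledge the result is new even for tabular undercomplete POMDPs.
2. We prove that their backward linearity condition cannot be removed. Without it, learning is exponentially hard even from windows covering a third of the episode (Theorem 4.2).
3. We replace the Bellman operator by an identifiable object, the *contrast*, which is the effect of changing one action, weighted by the density of the preceding observations. We show that contrasts determine the values of all policies, and that they can be learned by applying the finite-memory construction of CYW in reversed time.

Our results concern information. The algorithm is not computationally efficient, and we have not optimized its polynomial factors.

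### 1.1 Related Work

Among methods based on short windows, the closest are Jin et al. (2020) and CYW. Wang et al. (2022) allow unknown features and use longer windows. Likelihood methods use whole trajectories and cover larger classes (Liu et al., 2022; Chen et al., 2022). In particular, they need the emission to be invertible only on the range of the transition; see Chen et al. (2023) for upper and lower bounds in that setting. Golowich et al. (2022) obtain a quasi-polynomial algorithm from windows of logarithmic length. All of these methods use at least three linked observations.

Restricted feedback has mostly been studied for fully observed processes. Efroni et al. (2021) reveal the trajectory but only its total reward. Zhuo et al. (2026) reveal only the total reward and prove that exponential dependence on the horizon is then unavoidable. Their algorithm compares policies that differ at one state, which is a fully observed precursor of our contrasts. For uncontrolled hidden Markov models, Huang and Schneider (2013) and Huang et al. (2018) recover parameters from unordered or pairwise data under additional identifiability conditions.

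We borrow several techniques. Turning the suffixes of a counterexample into new tests comes from the line of work begun by Angluin (1987). Kakade et al. (2023) and Liu and Moitra (2024) learn hidden Markov models from conditional queries, which our learner cannot make. Our measurements resemble the correlational queries of Bshouty and Feldman (2002). We bound progress by the volume argument of Awerbuch and Kleinberg (2008), and one step is a form of the performance difference lemma (Kakade and Langford, 2002). The lower bound embeds a parity in a hidden Markov model (Mossel and Roch, 2005) and uses the Fourier argument of Blum et al. (1994). A rarely revealed running sum also appears in a lower bound for short-context prediction (arXiv:2612.21956).

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $o_{h:m}=(o_h,\dots,o_m)$ and $\langle q,f\rangle=\int qf$. Bold letters denote random variables, $\mathrm{conh}$ is the convex hull, and $\mathrm{dist}$ is the $L^1$ distance. Spaces are standard Borel with $\sigma$-finite reference measures, and identities between densities hold almost everywhere.

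A *norming system* for a $d$-dimensional space $\mathcal U\subset L^1$ is a list of $d$ functions $u_\ell$ with values in $[-1,1]$ such that $\|f\|_1\le\sum_\ell|\langle u_\ell,f\rangle|$ for all $f\in\mathcal U$. One always exists (Lemma E.1).

## 2 Background

### 2.1 POMDPs and Snapshots

Let $\mathcal S$ and $\mathcal O$ be the state and observation spaces, and let $\mathcal A$ be a set of $A$ actions. Each parameter $\theta$ in a known class $\Theta$ specifies an initial density $\mu^\theta$, transitions $\mathcal T_h^\theta(\cdot\,|\,s,a)$ and emissions $\mathcal E_h^\theta(\cdot\,|\,s)$. The environment has an unknown parameter $\theta^*\in\Theta$.

At step $h$, the state $\boldsymbol s_h$ emits $\boldsymbol o_h$, the policy takes $\boldsymbol a_h=\pi(\boldsymbol o_{1:h})$, and the reward is $\boldsymbol r_h=r(\boldsymbol o_h,\boldsymbol a_h)\in[0,1]$ for a known function $r$. Let $\Pi$ be the set of these deterministic policies and $\overline\Pi$ the set of their mixtures. The value of a policy is
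$$J(\theta,\pi)=\mathbb E_{\theta,\pi}\Big[\sum_{h=1}^H\boldsymbol r_h\Big],$$
and $\mu_h^{\theta,\pi}$ denotes the density of $\boldsymbol s_h$. Conditioning on an action always means intervening on it. We let the process run to step $H+2$, so that a triple of observations starts at every $h\in[H]$.

**Feedback:** Before each episode, the learner commits to a policy and a step $t\in[H]$. It then receives only the *snapshot* $(\boldsymbol o_t,\boldsymbol r_t)$. The policy sees its history while running, but neither that history nor the resulting actions are reported. If $r$ does not depend on the action, the snapshot is just $\boldsymbol o_t$. More generally, a learner with *window length* $w$ receives the snapshots of up to $w$ consecutive steps chosen in advance. OP-TENET has window length three.

### 2.2 Linear Function Approximations

The following are the two structural assumptions of CYW.

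**Assumption 2.1 (Linear structure).** There are densities $\psi_1,\dots,\psi_{d_{\rm s}}$ on $\mathcal S$ and $\phi_1,\dots,\phi_{d_{\rm o}}$ on $\mathcal O^3$ such that, for all $\theta\in\Theta$, $\pi\in\overline\Pi$ and all $s,o,a,a'$:

- (i) $\mu^\theta$ and $\mathcal T_h^\theta(\cdot\,|\,s,a)$ lie in $\mathrm{conh}(\psi)$ for $h<H$;
- (ii) $p_{\theta,\pi}(\boldsymbol s_h=\cdot\,|\,\boldsymbol o_{h+1}=o,\boldsymbol a_h=a)$ lies in $\mathrm{conh}(\psi)$ for $h<H$;
- (iii) $p_{\theta,\pi}(\boldsymbol o_{h:h+2}=\cdot\,|\,\boldsymbol a_h=a,\boldsymbol a_{h+1}=a')$ lies in $\mathrm{conh}(\phi)$ for $h\le H$.

We call (ii) *backward linearity*. Let $\Psi$ be the linear span of $\psi$, and let $(\mathbb O_h^\theta f)(o)=\int\mathcal E_h^\theta(o\,|\,s)f(s)\,ds$.

**Assumption 2.2 (Invertible emissions).** For each $\theta\in\Theta$ and $h\in[H]$, there is an operator $(\mathbb Z_h^\theta f)(s)=\int\mathcal Z_h^\theta(s,o)f(o)\,do$ with $\|\mathbb Z_h^\theta\|_{1\to1}\le\gamma$ and $\mathbb Z_h^\theta\mathbb O_h^\theta f=f$ for all $f\in\Psi$.

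Necessarily $\gamma\ge1$. After a change on a null set, $\int|\mathcal Z_h^\theta(s,o)|\,ds\le\gamma$ for every $o$. Tabular POMDPs whose emission matrices have full column rank and singular values at least $\sigma_0$ satisfy both assumptions, with $d_{\rm s}=|\mathcal S|$, $d_{\rm o}=|\mathcal O|^3$ and $\gamma=\sqrt{|\mathcal S|}/\sigma_0$.

We propagate signed state densities by the operator
$$\mathbb T_h^\theta(o,a)f=\int\mathcal T_h^\theta(\cdot\,|\,s,a)\,\mathcal E_h^\theta(o\,|\,s)\,f(s)\,ds .$$
Its range lies in $\Psi$ for $h<H$. For any rule $a(\cdot)$, it satisfies
$$\int\|\mathbb T_h^\theta(o,a(o))f\|_1\,do\le\|f\|_1. \tag{2.1}$$

## 3 Algorithm

Section 3.1 defines contrasts, Section 3.2 shows how to learn one of them, and Section 3.3 adds exploration.

### 3.1 Contrasts

Fix a default action, denoted $0$, and let $\pi_0$ be the policy that always takes it. Let $\mathcal V$ be the span of the laws of $\boldsymbol o_t$ over all $t\in[H]$, $\theta$ and $\pi$. By Assumption 2.1(iii), $\dim\mathcal V\le d_{\rm o}$. Fix a norming system $\{y_\ell\}$ of $\mathcal V$, and call the elements of $\mathcal Y=\{r\}\cup\{y_\ell\}$ *probes*. We regard each probe as a function $y(o,a)$, which can be evaluated from a snapshot, and set
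$$J_{t,y}(\theta,\pi)=\mathbb E_{\theta,\pi}[y(\boldsymbol o_t,\boldsymbol a_t)].$$

A *comparison* $c=(\pi,h,m,t,y,a_{h:t})$ consists of a roll-in policy $\pi\in\overline\Pi$, steps $h\le m\le t\le H$, a probe $y$, and a sequence of actions. We require $a_j=0$ unless $j\le m$ and $j\in\{h,h+1,m\}$. Each roll-in therefore has at most $2H^3A^3d_{\rm o}$ comparisons.

A comparison has two arms. Arm 1 follows $\pi$ before step $h$ and then plays $a_{h:t}$. Arm 0 is the same except that it plays $0$ at step $m$. The arms give the same law to all variables preceding $\boldsymbol a_m$, and we write $p_{\theta,c}$ for its densities. The *contrast* of $c$ is
$$\Delta_c^\theta(o_{h:m})=p_{\theta,c}(o_{h:m})\Big(\mathbb E_{\theta,\text{arm }1}[y(\boldsymbol o_t,\boldsymbol a_t)\,|\,o_{h:m}]-\mathbb E_{\theta,\text{arm }0}[y(\boldsymbol o_t,\boldsymbol a_t)\,|\,o_{h:m}]\Big).$$
It satisfies $\|\Delta_c^\theta\|_1\le2$.

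**Measuring a Contrast:** Let $g(o_{h:m})\in[-1,1]$. Before an episode, draw a fair sign $\sigma$ and an independent uniform $\xi\in[-1,1]$. Run the policy that follows arm 1 if $\sigma g(\boldsymbol o_{h:m})>\xi$ and arm 0 otherwise. Given $\sigma$, the mean of the probe is its mean under arm 0 plus $\langle(1+\sigma g)/2,\Delta_c^\theta\rangle$. Hence
$$\mathbb E_\theta[2\sigma\,y(\boldsymbol o_t,\boldsymbol a_t)]=\langle g,\Delta_c^\theta\rangle. \tag{3.1}$$
Snapshots thus estimate any bounded linear functional of a contrast that is chosen in advance. The difficulty is that a contrast is a function of up to $H$ observations, and each episode serves only one $g$.

### 3.2 Contrast Estimation via Time Reversal

CYW use $\mathbb Z_h^\theta$ to replace a function of the future by a function of one observation. Backward linearity allows the same replacement for a function of the past.

**Lemma 3.1 (Backward bridge).** For any $\theta\in\Theta$, $\pi\in\overline\Pi$, $h<H$, $a\in\mathcal A$ and bounded $b:\mathcal S\to\mathbb R$, let $\tilde b(o)=\int\mathcal Z_h^\theta(s,o)b(s)\,ds$. Then
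$$\int\tilde b(o)\,\mathbb T_h^\theta(o,a)\mu_h^{\theta,\pi}\,do=\int b(s)\,\mu_h^{\theta,\pi}(s)\,\mathcal T_h^\theta(\cdot\,|\,s,a)\,ds.$$

The lemmas of this section are proved in Appendix A.

Fix a comparison $c$. For a *cut* $i\in\{h,\dots,m\}$, let $z_i=o_{\max(h,i-1):i}$ be the last one or two observations up to $i$. A *test* at cut $i$ is a function $v(o_{i+1:m})\in[-1,1]$. At cut $m$ we use only the constant test $1$. The *signature* $\kappa_i^\theta(v)$ is the function of $z_i$ obtained by integrating $v\,\Delta_c^\theta$ over all other coordinates.

For $i<m$, define
$$\mathcal U_i^\theta=\big\{z_i\mapsto\langle q,\,p_{\theta,c}(z_i,\boldsymbol s_{i+1}=\cdot)\rangle:\ q\in L^\infty(\mathcal S)\big\}.$$
The Markov property at $\boldsymbol s_{i+1}$ gives $\kappa_i^\theta(v)\in\mathcal U_i^\theta$. Let $\mathcal U_i$ be the span of $\bigcup_\theta\mathcal U_i^\theta$, and let $\mathcal U_m$ be the span of $\{\kappa_m^\theta(1):\theta\in\Theta\}$. The learner knows these spaces.

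**Lemma 3.2 (Dimensions).** We have $\dim\mathcal U_i^\theta\le d_{\rm s}$ for $i<m$, and $\dim\mathcal U_i\le D:=d_{\rm s}d_{\rm o}$ for $i\le m$.

**Forgetting the Past:** Given a model $\vartheta$ and a function $g(o_{h:m})$, set $g_{h-1}=g$ and
$$g_i(o_{i:m})=\int\mathcal Z_i^\vartheta(s,o_i)\;\mathbb E_{\vartheta,c}\big[g(\boldsymbol o_{h:i},o_{i+1:m})\,\big|\,\boldsymbol s_i=s\big]\,ds,\qquad h\le i<m. \tag{3.2}$$
The function $g_i$ ignores everything before step $i$, yet it has the same inner product with $\Delta_c^\vartheta$ as $g$ does. Telescoping along these functions localizes any error of $\vartheta$ at a single cut.

**Lemma 3.3 (Tests from a counterexample).** For any $\vartheta\in\Theta$ and $|g|\le1$, there are tests $v_{i,\ell}$, at most $D$ at each cut $i<m$, which depend only on $(c,\vartheta,g)$ and satisfy, for every $\theta\in\Theta$,
$$|\langle g,\Delta_c^\vartheta-\Delta_c^\theta\rangle|\le\gamma\|\kappa_m^\vartheta(1)-\kappa_m^\theta(1)\|_1+2\gamma\sum_{i,\ell}\mathrm{dist}\big(\kappa_i^\theta(v_{i,\ell}),\,\mathcal U_i^\vartheta\big).$$

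Each *estimate* below is an average over $n$ fresh episodes. The confidence set $\widehat\Theta$ consists of the parameters that predict every estimate made so far to within $\eta$. To *measure* a test $v$ at cut $i$, we use (3.1) to estimate
$$\langle u\,v,\Delta_c^{\theta^*}\rangle=\langle u,\kappa_i^{\theta^*}(v)\rangle$$
for each $u$ in a fixed norming system of $\mathcal U_i$.

> **Algorithm 1: Calibrate$(c)$**
>
> 1. Measure the constant test at cut $m$.
> 2. While some $\theta,\theta'\in\widehat\Theta$ satisfy $\|\Delta_c^\theta-\Delta_c^{\theta'}\|_1>\beta$:
>    - Set $g=\mathrm{sign}(\Delta_c^\theta-\Delta_c^{\theta'})$.
>    - Measure all tests that Lemma 3.3 gives for $(c,\theta,g)$ and for $(c,\theta',g)$.

### 3.3 Online Exploration via Disagreement

The outer loop calibrates all comparisons for the current roll-in. It then adds a policy on which two surviving models still disagree.

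> **Algorithm 2: Learning from snapshots**
>
> 1. Estimate $J_{t,y}(\theta^*,\pi_0)$ for every $t\in[H]$ and $y\in\mathcal Y$.
> 2. For $k=1,2,\dots$:
>    - Let $\bar\pi_k$ be the uniform mixture of $\pi_0,\dots,\pi_{k-1}$.
>    - Run Calibrate$(c)$ for every comparison $c$ with roll-in $\bar\pi_k$.
>    - If $|J_{t,y}(\theta,\pi)-J_{t,y}(\theta',\pi)|>\epsilon_0$ for some $\theta,\theta'\in\widehat\Theta$, $\pi\in\Pi$ and $(t,y)$, set $\pi_k=\pi$.
>    - Otherwise return any $\hat\theta\in\widehat\Theta$ and an optimal policy $\hat\pi$ of $\hat\theta$.

For $\epsilon,\delta\in(0,1)$, we choose
$$\epsilon_0=\frac{\epsilon}{2Hd_{\rm o}},\qquad\lambda=\frac{\epsilon_0}{96\gamma H^2Ad_{\rm s}},\qquad K=\lfloor Hd_{\rm s}\log_2(1/\lambda)\rfloor+1,$$
$$\beta=\frac{\epsilon_0}{36K\gamma^2H^2A^3d_{\rm o}},\qquad\eta=\frac{\beta}{16\gamma HD^2d_{\rm s}},\qquad L=\lceil Hd_{\rm s}\log_2(1/\eta)\rceil,$$
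$$M=8KLH^4A^3d_{\rm o}D^2,\qquad n=\lceil8\eta^{-2}\log(2M/\delta)\rceil.$$
The algorithm gives up if $\widehat\Theta$ becomes empty or if it would need more than $M$ estimates.

## 4 Theory

We state the two theorems in Section 4.1 and explain the proof of the upper bound in Section 4.2.

### 4.1 Sample Efficiency

**Theorem 4.1 (One observation suffices).** Under Assumptions 2.1 and 2.2, Algorithm 2 sees one snapshot per episode and uses at most
$$Mn=\tilde O\big(\gamma^6H^{16}A^9d_{\rm s}^{12}d_{\rm o}^{11}/\epsilon^2\big)$$
episodes, where $\tilde O$ hides logarithms of these parameters and of $1/\delta$. With probability at least $1-\delta$,
$$J(\theta^*,\hat\pi)\ge\sup_{\pi\in\Pi}J(\theta^*,\pi)-\epsilon,$$
and, simultaneously for all $\pi\in\Pi$ and $t\in[H]$,
$$\big\|p_{\hat\theta,\pi}(\boldsymbol o_t=\cdot)-p_{\theta^*,\pi}(\boldsymbol o_t=\cdot)\big\|_1\le\frac{\epsilon}{2H}.$$

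The bound does not depend on the sizes of $\mathcal S$, $\mathcal O$ or $\Theta$. Its exponents of $\gamma$ and $\epsilon$ equal those in the bound of CYW, while its other exponents are considerably larger. By the second guarantee, $\hat\theta$ also yields an $\epsilon$-optimal policy for any reward $r':\mathcal O\to[0,1]$ specified afterwards. That guarantee cannot be extended to pairs of observations, as the example in Section 1 shows.

**Theorem 4.2 (Backward linearity cannot be dropped).** Let $w\ge1$ and $H\ge2w+5$. There is a class $\Theta$ with seven states, seven observations, two actions and an action-independent reward that has the following properties.

- (a) It satisfies Assumption 2.1(i) and (iii) with $d_{\rm s}=3$ and $d_{\rm o}=7^3$, and Assumption 2.2 with $\gamma=H$.
- (b) Any learner with window length $w$ that, for every $\theta^*\in\Theta$, returns a $1/25$-optimal policy with probability at least $1/2$ needs at least $2^{H-2w-2}$ episodes.
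- (c) With full trajectories, $O(H^2+H\log(1/\delta))$ episodes identify $\theta^*$ with probability at least $1-\delta$.

Thus, with backward linearity, snapshots and full trajectories both give polynomial sample complexity. Without it, even long windows can be exponentially weaker than full trajectories.

### 4.2 Proof Sketch

Theorem 4.1 rests on three lemmas, which are proved in Appendix C. Let $\mathcal G$ be the event that every estimate made by Algorithm 2 is within $\eta$ of its mean under $\theta^*$.

**Lemma 4.3 (Calibration).** On $\mathcal G$, each call of Calibrate$(c)$ starts at most $L$ passes of its loop. Afterwards, $\|\Delta_c^\theta-\Delta_c^{\theta^*}\|_1\le\beta$ for all $\theta\in\widehat\Theta$.

The reason is that each pass produces a true signature far from a subspace to which all earlier true signatures are close.

The main obstacle is to pass from contrasts to arbitrary policies. Exploration makes progress in covering the states of $\theta^*$. A candidate $\theta$, however, may have states of its own that no experiment visits, and the candidate changes over time. The next lemma removes any need to cover those states.

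Fix $(t,y)$. For $h\le t$ and a policy $\pi$ that starts at step $h$, let $Q_h^{\theta,\pi}(s)$ be the mean of $y(\boldsymbol o_t,\boldsymbol a_t)$ when $\boldsymbol s_h=s$. Define the advantage $\Lambda_h^{\theta,\pi}=Q_h^{\theta,\pi}-Q_h^{\theta,\pi_0}$. For $f\in L^1(\mathcal S)$, set $f_h=f$ and $f_{m+1}=\mathbb T_m^\theta(o_m,0)f_m$, so that $f_m$ depends on $o_{h:m-1}$. Let $\mathbb C_h^\theta f$ be the following family of functions, indexed by $m\in\{h,\dots,t\}$ and $a\in\mathcal A$:
$$\begin{aligned}o_{h:m+1}&\mapsto\big(\mathbb O_{m+1}^\theta[\mathbb T_m^\theta(o_m,a)-\mathbb T_m^\theta(o_m,0)]f_m\big)(o_{m+1})&&\text{if }m<t,\\ o_{h:t}&\mapsto[y(o_t,a)-y(o_t,0)]\,(\mathbb O_t^\theta f_t)(o_t)&&\text{if }m=t.\end{aligned}\tag{4.1}$$
These are the immediate effects of a single deviation from $\pi_0$. The norm of such a family is the sum of the $L^1$ norms of its members. By (2.1),
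$$\|\mathbb C_h^\theta f\|\le2HA\|f\|_1. \tag{4.2}$$

**Lemma 4.4 (Single deviations control all policies).** For any $\theta\in\Theta$, any signed $f\in L^1(\mathcal S)$ and any deterministic policy $\pi$ starting at step $h\le t$,
$$|\langle\Lambda_h^{\theta,\pi},f\rangle|\le\gamma\,\|\mathbb C_h^\theta f\|.$$

We apply this lemma to signed densities that nearly vanish in the true model but may be large in the candidate. They represent what snapshots fail to identify. Matching contrasts forces their single-deviation effects to be small, and the lemma then shows that they are irrelevant to every policy.

**Lemma 4.5 (Contrasts determine values).** Let $\bar\pi\in\overline\Pi$, and suppose that $\|\Delta_c^\theta-\Delta_c^{\theta^*}\|_1\le\beta$ for every comparison $c$ with roll-in $\bar\pi$. Let $\pi\in\Pi$, $C\ge1$ and $\chi\ge0$ satisfy
$$\big\|(\mu_h^{\theta^*,\pi}-C\mu_h^{\theta^*,\bar\pi})_+\big\|_1\le\chi\qquad\text{for all }h\in[H].$$
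Then, for all $(t,y)$,
$$|J_{t,y}(\theta,\pi)-J_{t,y}(\theta^*,\pi)|\le|J_{t,y}(\theta,\pi_0)-J_{t,y}(\theta^*,\pi_0)|+3C\gamma^2H^2A^3d_{\rm o}\beta+8\gamma H^2A\chi.$$

The coverage condition involves only $\theta^*$. Each policy selected by Algorithm 2 must therefore reach a new direction in the true state space, which can happen fewer than $K$ times. Appendix B completes the proof of Theorem 4.1, and Appendix D proves Theorem 4.2.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

We omit $\theta$. For bounded $q$, let $f_q(s)=\mu_h^\pi(s)\langle q,\mathcal T_h(\cdot\,|\,s,a)\rangle$ and $\tilde q(o)=\int\mathcal Z_{h+1}(s,o)q(s)\,ds$. Since $\mathcal T_h(\cdot\,|\,s,a)\in\Psi$, Assumption 2.2 gives
$$\langle q,\mathcal T_h(\cdot\,|\,s,a)\rangle=\langle\tilde q,\mathbb O_{h+1}\mathcal T_h(\cdot\,|\,s,a)\rangle.$$
Therefore
$$f_q=\int\tilde q(o)\,p_\pi(\boldsymbol s_h=\cdot,\boldsymbol o_{h+1}=o\,|\,\boldsymbol a_h=a)\,do,$$
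which lies in $\Psi$ by backward linearity. It follows that
$$\langle\tilde b,\mathbb O_hf_q\rangle=\langle b,\mathbb Z_h\mathbb O_hf_q\rangle=\langle b,f_q\rangle.$$
This is the claimed identity paired with the arbitrary function $q$. ∎

### A.2 Proof of Lemma 3.2

Let $i<m$. Since $p_{\theta,c}(z_i,\boldsymbol s_{i+1}=\cdot)\in\Psi$, an element of $\mathcal U_i^\theta$ depends on $q$ only through the functional that $q$ induces on $\Psi$. Hence $\dim\mathcal U_i^\theta\le d_{\rm s}$.

Let $\rho^\theta$ be the density of $(\boldsymbol z_i,\boldsymbol o_{i+1})$. Then
$$\mathcal U_i^\theta=\Big\{\int\rho^\theta(\cdot,o)\,b(o)\,do:\ b\in L^\infty(\mathcal O)\Big\}.$$
The inclusion $\supset$ follows by taking $q=(\mathbb O_{i+1}^\theta)^\top b$, and the inclusion $\subset$ by taking $b=(\mathbb Z_{i+1}^\theta)^\top q$. The $\rho^\theta$ are laws of two or three consecutive observations under fixed actions. By Assumption 2.1(iii), at most $d_{\rm o}$ of them, say $\rho^{\theta_j}$, span all the others. Thus $\mathcal U_i=\sum_j\mathcal U_i^{\theta_j}$ has dimension at most $D$.

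If $i=m<t$, apply the same argument to the laws of $(\boldsymbol z_m,\boldsymbol o_{m+1})$, now indexed by both the parameter and the arm. The resulting space has dimension at most $D$ and contains each arm's contribution to $\kappa_m^\theta(1)$.

If $i=m=t$, then $\kappa_m^\theta(1)$ is the density of $\boldsymbol z_m$ multiplied by the fixed function $y(o_m,a_m)-y(o_m,0)$. Hence $\dim\mathcal U_m\le d_{\rm o}$. ∎

### A.3 Proof of Lemma 3.3

The functions in (3.2) satisfy $|g_i|\le\gamma$. Fix $i\in\{h,\dots,m-1\}$ and a suffix $\omega=o_{i+1:m}$. Apply Lemma 3.1 with $b(s)=\mathbb E_{\vartheta,c}[g(\boldsymbol o_{h:i},\omega)\,|\,\boldsymbol s_i=s]$. Because $a_i$ is fixed, $\boldsymbol s_{i+1}$ is independent of $\boldsymbol o_{h:i}$ given $\boldsymbol s_i$. We obtain
$$\int g_i(o_i,\omega)\,p_{\vartheta,c}(o_i,\boldsymbol s_{i+1}=\cdot)\,do_i=\int g(o_{h:i},\omega)\,p_{\vartheta,c}(o_{h:i},\boldsymbol s_{i+1}=\cdot)\,do_{h:i}. \tag{A.1}$$

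The right-hand side also equals $\int g_{i-1}(z_i,\omega)\,p_{\vartheta,c}(z_i,\boldsymbol s_{i+1}=\cdot)\,dz_i$. For $i=h$ this is the definition of $g_{h-1}$. For $i>h$, take (A.1) at $i-1$ with suffix $(o_i,\omega)$, apply $\mathbb T_i^\vartheta(o_i,a_i)$, and integrate over $o_i$.

Set $G_i=g_{i-1}-g_i$, which is a function of $(z_i,\omega)$ bounded by $2\gamma$. We have shown that
$$\langle G_i(\cdot,\omega),f\rangle=0\qquad\text{for all }\omega\text{ and all }f\in\mathcal U_i^\vartheta. \tag{A.2}$$

Apply Lemma E.1 to the quotient $\mathcal U_i/\mathcal U_i^\vartheta$. It gives at most $D$ vectors $e_\ell\in\mathcal U_i$ with $\|e_\ell\|_1=1$, and linear functionals $e_\ell^*$ on $\mathcal U_i$, such that
$$f-\sum_\ell e_\ell^*(f)e_\ell\in\mathcal U_i^\vartheta,\qquad|e_\ell^*(f)|\le\mathrm{dist}(f,\mathcal U_i^\vartheta).$$
Define the tests $v_{i,\ell}(\omega)=\langle G_i(\cdot,\omega),e_\ell\rangle/(2\gamma)$. By (A.2),
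$$\langle G_i(\cdot,\omega),f\rangle=2\gamma\sum_\ell v_{i,\ell}(\omega)\,e_\ell^*(f)\qquad\text{for all }f\in\mathcal U_i. \tag{A.3}$$

Let $F^\theta(z_i,\omega)$ be the marginal of $\Delta_c^\theta$ on these coordinates. All signatures $\kappa_i^\theta(v)$ lie in $\mathcal U_i$, so Lemma E.2 shows that $F^\theta(\cdot,\omega)\in\mathcal U_i$ for almost every $\omega$. Substituting it into (A.3) and integrating over $\omega$ gives
$$\langle G_i,\Delta_c^\theta\rangle=2\gamma\sum_\ell e_\ell^*\big(\kappa_i^\theta(v_{i,\ell})\big).$$
This vanishes when $\theta=\vartheta$. In general its absolute value is at most $2\gamma\sum_\ell\mathrm{dist}(\kappa_i^\theta(v_{i,\ell}),\mathcal U_i^\vartheta)$.

Finally, $g=g_{m-1}+\sum_{i=h}^{m-1}G_i$. The function $g_{m-1}$ depends only on $z_m$, so it contributes at most $\gamma\|\kappa_m^\vartheta(1)-\kappa_m^\theta(1)\|_1$. ∎

## B Proof of Theorem 4.1

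Given the past, each estimate averages $n$ independent variables in $[-2,2]$. By Hoeffding's inequality, it errs by more than $\eta$ with probability at most $2e^{-n\eta^2/8}\le\delta/M$. Hence $\mathbb P(\mathcal G)\ge1-\delta$. We work on $\mathcal G$, where $\theta^*\in\widehat\Theta$ throughout.

**Number of iterations.** For each $h$, apply Lemma E.3 in $\Psi$ to the sequence $\mu_h^{\theta^*,\pi_1},\mu_h^{\theta^*,\pi_2},\dots$, with $d=d_{\rm s}$, $R=1$ and $\zeta=\lambda$. Suppose that $\pi_k$ is selected for some $k\le K$ and that the index $k$ is old for every $h$. Since densities are nonnegative,
$$\mu_h^{\theta^*,\pi_k}\le2k\,\mu_h^{\theta^*,\bar\pi_k}+|x_h|,\qquad\|x_h\|_1\le2d_{\rm s}\lambda.$$
Apply Lemmas 4.3 and 4.5 with $C=2K$ and $\chi=2d_{\rm s}\lambda$. For every $\theta\in\widehat\Theta$ and every $(t,y)$,
$$|J_{t,y}(\theta,\pi_k)-J_{t,y}(\theta^*,\pi_k)|\le2\eta+6K\gamma^2H^2A^3d_{\rm o}\beta+16\gamma H^2Ad_{\rm s}\lambda\le\epsilon_0/2.$$
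This contradicts the selection of $\pi_k$. So each selected index $k\le K$ is new for some $h$. There are at most $Hd_{\rm s}\log_2(1/\lambda)<K$ such indices, and therefore at most $K$ iterations.

**Number of episodes.** A call of Calibrate makes at most $D+2LHD^2\le3LHD^2$ estimates. The total number of estimates is at most
$$2Hd_{\rm o}+K\cdot2H^3A^3d_{\rm o}\cdot3LHD^2\le M,$$
so the algorithm does not give up. The stated bound follows from
$$M=\tilde O(H^6A^3d_{\rm s}^4d_{\rm o}^3),\qquad1/\eta=\tilde O(\gamma^3H^5A^3d_{\rm s}^4d_{\rm o}^4/\epsilon).$$

**Accuracy.** At termination, $|J_{t,y}(\hat\theta,\pi)-J_{t,y}(\theta^*,\pi)|\le\epsilon_0$ for all $\pi$, $t$ and $y$. Taking $y=r$ and summing over $t$ bounds every value error by $\epsilon/2$, so $\hat\pi$ is $\epsilon$-optimal. Summing instead over the norming system $\{y_\ell\}$ bounds the $L^1$ error of every snapshot law by $d_{\rm o}\epsilon_0=\epsilon/(2H)$. ∎

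## C Proofs for Section 4.2

### C.1 Proof of Lemma 4.3

Let $\zeta=2D\eta$, so that $\beta=8\gamma HDd_{\rm s}\zeta$. Suppose that a test $v$ has been measured at cut $i$. On $\mathcal G$, the norming property gives
$$\|\kappa_i^\vartheta(v)-\kappa_i^{\theta^*}(v)\|_1\le\zeta\qquad\text{for all }\vartheta\in\widehat\Theta. \tag{C.1}$$
For $i<m$, it follows that $\mathrm{dist}(\kappa_i^{\theta^*}(v),\mathcal U_i^\vartheta)\le\zeta$.

In any pass, one model $\vartheta\in\{\theta,\theta'\}$ satisfies $|\langle g,\Delta_c^\vartheta-\Delta_c^{\theta^*}\rangle|>\beta/2$. If all distances in Lemma 3.3 were at most $2d_{\rm s}\zeta$, this quantity would be at most
$$\gamma\zeta+2\gamma(H-1)D\cdot2d_{\rm s}\zeta\le\beta/2.$$
So some test $v$ of this pass, at some cut $i<m$, satisfies
$$\mathrm{dist}\big(\kappa_i^{\theta^*}(v),\mathcal U_i^\vartheta\big)>2d_{\rm s}\zeta. \tag{C.2}$$

Select one such test from each pass. For a fixed cut $i$, the selected true signatures form a sequence in $\mathcal U_i^{\theta^*}$ with norms at most $2$. Apply Lemma E.3 with $d=d_{\rm s}$ and $R=2$. By (C.1), an old member of the sequence would lie within $2d_{\rm s}\zeta$ of the space $\mathcal U_i^\vartheta$ of its pass, contrary to (C.2). Thus every member is new, and each cut is selected at most $d_{\rm s}\log_2(2/\zeta)\le d_{\rm s}\log_2(1/\eta)$ times. Summing over the cuts bounds the number of passes by $L$.

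The final claim follows from the exit condition and $\theta^*\in\widehat\Theta$. ∎

### C.2 Proof of Lemma 4.4

We omit $\theta$. For $h\le m\le t+1$, let $\pi^{(m)}$ play $0$ before step $m$ and play $\pi(o_{h:j})$ at each step $j\ge m$. Then $\pi^{(h)}=\pi$, and $\pi^{(t+1)}$ agrees with $\pi_0$ through step $t$. Hence
$$\langle\Lambda_h^\pi,f\rangle=\sum_{m=h}^t\big\langle Q_h^{\pi^{(m)}}-Q_h^{\pi^{(m+1)}},f\big\rangle.$$

Write $\pi|o_{h:m}$ for the continuation of $\pi$ after $o_{h:m}$. For $m<t$, the $m$-th term is
$$\int\Big\langle Q_{m+1}^{\pi|o_{h:m}},\ \big[\mathbb T_m(o_m,\pi(o_{h:m}))-\mathbb T_m(o_m,0)\big]f_m\Big\rangle\,do_{h:m}.$$
Here $|Q|\le1$. The second argument lies in $\Psi$, where $\|x\|_1\le\gamma\|\mathbb O_{m+1}x\|_1$. Bounding the chosen action by a sum over all actions, we see that the term is at most $\gamma$ times the total norm of the members of (4.1) with index $m$.

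For $m=t$, the term is
$$\int[y(o_t,\pi(o_{h:t}))-y(o_t,0)]\,(\mathbb O_tf_t)(o_t)\,do_{h:t},$$
which obeys the same bound since $\gamma\ge1$. Summing over $m$ proves the lemma. ∎

### C.3 Proof of Lemma 4.5

Fix $(t,y)$. Throughout, $\vartheta$ ranges over $\{\theta,\theta^*\}$, a superscript $*$ stands for $\theta^*$, $\tau_h=o_{1:h}$, and $\bar\mu_h^\vartheta=\mu_h^{\vartheta,\bar\pi}$.

**Step 1: Simulated histories.** Choose $\varrho_h:\mathcal S\to[0,C]$ with $\varrho_h\bar\mu_h^*=\min\{\mu_h^{*,\pi},C\bar\mu_h^*\}$. For $1\le h<t$, define the signed kernel
$$W_h(\tau_h,o)=\int\mathcal Z_h^*(s,o)\,\varrho_h(s)\,p_{\theta^*,\pi}(\tau_h\,|\,\boldsymbol s_h=s)\,ds.$$
For every $o$, it satisfies
$$\int|W_h(\tau_h,o)|\,d\tau_h\le C\gamma. \tag{C.3}$$
We use this same kernel in both models. Set $X_0^\vartheta=\mu^\vartheta$ and
$$X_h^\vartheta(\tau_h)=\int W_h(\tau_h,o)\,\mathbb T_h^\vartheta(o,\pi(\tau_h))\,\bar\mu_h^\vartheta\,do. \tag{C.4}$$

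In the true model, Lemma 3.1 gives
$$X_h^*(\tau_h)=\int\varrho_h(s)\bar\mu_h^*(s)\,p_{\theta^*,\pi}(\tau_h\,|\,\boldsymbol s_h=s)\,\mathcal T_h^*(\cdot\,|\,s,\pi(\tau_h))\,ds.$$
To meet the boundedness hypothesis of that lemma, first integrate both sides over an arbitrary set of histories on which $\pi$ is constant.

Replacing $\varrho_h\bar\mu_h^*$ by $\mu_h^{*,\pi}$ in this display yields $P_h(\tau_h):=p_{\theta^*,\pi}(\tau_h,\boldsymbol s_{h+1}=\cdot)$. Hence $\int\|X_h^*-P_h\|_1\,d\tau_h\le\chi$. Also $P_0:=\mu^*=X_0^*$.

For $1\le h<t$, define the defects
$$E_h^\vartheta(\tau_h)=\mathbb T_h^\vartheta(o_h,\pi(\tau_h))\,X_{h-1}^\vartheta(\tau_{h-1})-X_h^\vartheta(\tau_h).$$
Since $P_h=\mathbb T_h^*(o_h,\pi(\tau_h))P_{h-1}$, inequality (2.1) implies
$$\int\|E_h^*(\tau_h)\|_1\,d\tau_h\le2\chi. \tag{C.5}$$
We make no such claim for $E_h^\theta$.

**Step 2: Telescoping.** Define the functionals
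$$\mathbb D_h^\vartheta(o,a)f=\begin{cases}\big\langle Q_{h+1}^{\vartheta,\pi_0},[\mathbb T_h^\vartheta(o,a)-\mathbb T_h^\vartheta(o,0)]f\big\rangle,&h<t,\\ [y(o,a)-y(o,0)]\,(\mathbb O_t^\vartheta f)(o),&h=t.\end{cases}$$
Expanding one step of the process gives
$$\langle\Lambda_h^{\vartheta,\pi|\tau_{h-1}},f\rangle=\int\Big[\mathbb D_h^\vartheta(o_h,\pi(\tau_h))f+\big\langle\Lambda_{h+1}^{\vartheta,\pi|\tau_h},\mathbb T_h^\vartheta(o_h,\pi(\tau_h))f\big\rangle\Big]do_h,$$
where the second term is absent for $h=t$. Take $f=X_{h-1}^\vartheta(\tau_{h-1})$, integrate over $\tau_{h-1}$, and telescope over $h$. The result is
$$J_{t,y}(\vartheta,\pi)-J_{t,y}(\vartheta,\pi_0)=\sum_{h=1}^tI_h^\vartheta+\sum_{h=1}^{t-1}N_h^\vartheta, \tag{C.6}$$
where
$$I_h^\vartheta=\int\mathbb D_h^\vartheta(o_h,\pi(\tau_h))X_{h-1}^\vartheta(\tau_{h-1})\,d\tau_h,\qquad N_h^\vartheta=\int\big\langle\Lambda_{h+1}^{\vartheta,\pi|\tau_h},E_h^\vartheta(\tau_h)\big\rangle\,d\tau_h.$$

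**Step 3: The terms $I_h$.** For $h\ge2$ and fixed actions $a,a'$, the function
$$(o,o_h)\mapsto\mathbb D_h^\vartheta(o_h,a')\,\mathbb T_{h-1}^\vartheta(o,a)\,\bar\mu_{h-1}^\vartheta$$
is the contrast of the comparison $(\bar\pi,h-1,h,t,y,(a,a',0,\dots,0))$. Substitute (C.4) into $I_h^\vartheta$, bound the two chosen actions by sums over all actions, and apply (C.3). This gives
$$|I_h^\theta-I_h^*|\le C\gamma A^2\beta. \tag{C.7}$$
For $h=1$, the function $\mathbb D_1^\vartheta(\cdot,a')\mu^\vartheta$ is itself a contrast. This gives the bound $A\beta$, so (C.7) holds as well.

**Step 4: Single-deviation effects of the defects.** For fixed $a,a'$, consider the families
$$\mathbb C_{h+1}^\vartheta\,\mathbb T_h^\vartheta(o,a)\,\bar\mu_h^\vartheta\qquad\text{and}\qquad\mathbb C_{h+1}^\vartheta\,\mathbb T_h^\vartheta(o',a')\,\mathbb T_{h-1}^\vartheta(o,a)\,\bar\mu_{h-1}^\vartheta, \tag{C.8}$$
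the second only for $h\ge2$. Treat $o$ and $o'$ as additional arguments of their members. We claim that each member differs between $\theta$ and $\theta^*$ by at most $d_{\rm o}\beta$ in $L^1$.

A member with index $m=t$ is a contrast with roll-in $\bar\pi$, so the claim holds for it. A member with index $m<t$ has the form $F^\vartheta(\omega,o_{m+1})$, where $\omega$ collects the observations from the start of the comparison through step $m$. It is the difference between the densities of these observations under the two arms.

The integral of $F^\vartheta$ over any set of values of $\omega$ is the difference between two laws of $\boldsymbol o_{m+1}$. The first arises from using arm 1 exactly on that set, and the second from always using arm 0. This difference lies in $\mathcal V$, so Lemma E.2 gives $F^\vartheta(\omega,\cdot)\in\mathcal V$ for almost every $\omega$. Therefore
$$\|F^\theta-F^*\|_1\le\sum_\ell\int\big|\langle y_\ell,F^\theta(\omega,\cdot)-F^*(\omega,\cdot)\rangle\big|\,d\omega\le d_{\rm o}\beta.$$
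The last inequality holds because $\omega\mapsto\langle y_\ell,F^\vartheta(\omega,\cdot)\rangle$ is a contrast with probe $y_\ell$ at step $m+1$. This proves the claim.

By (C.4), $\mathbb C_{h+1}^\vartheta E_h^\vartheta$ is the second family in (C.8) integrated against $W_{h-1}$, minus the first family integrated against $W_h$. For $h=1$, the former term is instead the first family with no kernel. Each family has at most $HA$ members, and there are at most $A^2$ choices of actions. Using (C.3), we obtain
$$\int\big\|\mathbb C_{h+1}^\theta E_h^\theta(\tau_h)-\mathbb C_{h+1}^*E_h^*(\tau_h)\big\|\,d\tau_h\le2C\gamma HA^3d_{\rm o}\beta. \tag{C.9}$$

**Step 5: The terms $N_h$.** Since $|\Lambda|\le2$, (C.5) gives $|N_h^*|\le4\chi$. For the candidate, apply Lemma 4.4 and then (C.9), (4.2) and (C.5):
$$|N_h^\theta|\le\gamma\int\|\mathbb C_{h+1}^\theta E_h^\theta(\tau_h)\|\,d\tau_h\le2C\gamma^2HA^3d_{\rm o}\beta+4\gamma HA\chi.$$
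Subtract the two instances of (C.6). Their right-hand sides differ by at most
$$H\big(C\gamma A^2\beta+2C\gamma^2HA^3d_{\rm o}\beta+4\gamma HA\chi+4\chi\big)\le3C\gamma^2H^2A^3d_{\rm o}\beta+8\gamma H^2A\chi.\qquad∎$$

## D Proof of Theorem 4.2

**Construction.** The actions are $\pm1$. The states are an absorbing state $\dagger$ and the pairs $(x,u)\in\{\pm1\}\times\{+1,-1,\star\}$. Let $\psi_x$ give mass $1/H$ to $(x,\star)$ and split the remaining mass equally between $(x,+1)$ and $(x,-1)$. Let $\psi_\dagger$ be the point mass at $\dagger$, and set $\mu=\psi_{+1}$.

Let $I=\{w+1,\dots,H-w-1\}$, which has size $\nu=H-2w-1\ge4$. The parameters are the subsets $\theta\subset I$, and we write $\bar\theta=\theta\cup\{1\}$. From a state $(x,u)$ with $u\ne\star$, the next state has law

- $\psi_{xu}$ at steps $h\in\bar\theta$;
- $\psi_x$ at the other steps $h\le H-2$;
- $\frac34\psi_{xa}+\frac14\psi_{-xa}$ at step $H-1$ under action $a$.

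Every other transition leads to $\dagger$.

Before step $H$, the state $(x,\pm1)$ emits $\pm1$ and the state $(x,\star)$ emits $\star_x$. From step $H$ on, the state $(x,u)$ emits *win* if $x=1$ and *lose* otherwise. The state $\dagger$ always emits $\dagger$. The reward is one for *win* and zero otherwise.

**Proof of (a).** Assumption 2.1(i) holds with the basis $\psi_{+1},\psi_{-1},\psi_\dagger$, and (iii) holds with the point masses on $\mathcal O^3$. Define $\mathbb Z$ by its columns:
$$\star_x\mapsto H\psi_x,\qquad\pm1\mapsto0,\qquad\textit{win}\mapsto\psi_{+1},\qquad\textit{lose}\mapsto\psi_{-1},\qquad\dagger\mapsto\psi_\dagger.$$
It inverts every $\mathbb O_h$ on $\Psi$ and has norm $H$.

**Proof of (b).** Define a reference model by taking $\theta=\emptyset$ and replacing the weights $\frac34,\frac14$ by $\frac12,\frac12$. Let $T$ be the first step before $H$ at which $u=\star$, with $T=\infty$ if there is none. Its law is the same in all models, and
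$$p:=\mathbb P(T=\infty)=(1-1/H)^{H-1}\ge1/e.$$
We may reveal $T$ to the learner. Fix a deterministic policy and a window.

Given $T<\infty$, the observations are independent fair signs $u_1,\dots,u_{T-1}$, then $\star_x$ with $x=\prod_{j\in\bar\theta,\,j<T}u_j$, and then $\dagger$. There are three cases.

- If the window omits $T$, it does not show $x$.
- If it contains both $T$ and step $1$, then $T\le w$, so $x$ does not depend on $\theta$.
- If it contains $T$ but omits step $1$, the factor $u_1$ makes $x$ a fair sign independent of the rest of the window.

In each case the window has the same law in all models. The same holds if $T=\infty$ and the window omits step $H$.

It remains to treat $T=\infty$ with a window containing step $H$. Such a window misses $I\cup\{1\}$. It shows a vector $v$ of fair signs and the outcome at step $H$, which we encode as a sign. Let $a_v$ be the action at step $H-1$, viewed as a function of the unseen signs, and let
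$$\hat a_v(\bar\theta)=\mathbb E\Big[a_v\prod_{j\in\bar\theta}u_j\Big].$$
Given $v$, the outcome has mean $b=\hat a_v(\bar\theta)/2$ under $\theta$ and mean zero under the reference. The divergence from the reference law to this law is $-\frac12\log(1-b^2)\le b^2$. Parseval's identity gives $\sum_\theta\hat a_v(\bar\theta)^2\le1$.

Let $\mathbb P_{\rm ref}$ and $\mathbb P_\theta$ be the laws of the learner's transcript over $N$ episodes, including its random seed. The chain rule gives
$$\sum_\theta\mathrm{KL}(\mathbb P_{\rm ref}\,\|\,\mathbb P_\theta)\le N/4. \tag{D.1}$$

For any policy, let $a(u_{1:H-1})\in[-1,1]$ be its mean action at step $H-1$ when $T=\infty$. Its value is $p\big(\frac12+\frac14\hat a(\bar\theta)\big)$, and the optimal value is $3p/4$. A $1/25$-optimal policy therefore has $\hat a(\bar\theta)\ge1-4e/25>1/2$. By Parseval's identity, one policy achieves this for at most four parameters.

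Pinsker's inequality, Jensen's inequality and (D.1) now bound the success probability, averaged over $\theta$, by
$$4\cdot2^{-\nu}+\sqrt{N2^{-\nu}/8}.$$
Since $\nu\ge4$, this is at least $1/2$ only if $N\ge2^{\nu-1}=2^{H-2w-2}$.

**Proof of (c).** With probability at least $1/(eH)$, we have $T=H-1$. The full trajectory then shows fair signs $u_{1:H-2}$ together with their parity on $\bar\theta^*$. This refutes any fixed wrong parameter with probability $1/2$. A union bound over the fewer than $2^H$ wrong parameters proves the claim. ∎

## E Auxiliary Lemmas

The following three facts are standard, and we include proofs for completeness.

**Lemma E.1 (Auerbach).** Every finite-dimensional normed space has a basis of unit vectors $e_\ell$ whose coordinate functionals $e_\ell^*$ have norm one. Consequently, every finite-dimensional subspace of $L^1$ has a norming system.

*Proof.* Choose unit vectors that maximize the absolute determinant, and apply Cramer's rule. For a subspace of $L^1$, the Hahn–Banach theorem represents each $e_\ell^*$ by a function $u_\ell$ with $|u_\ell|\le1$. Then $f=\sum_\ell\langle u_\ell,f\rangle e_\ell$, and the triangle inequality gives the norming property. ∎

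**Lemma E.2 (Slices).** Let $F\in L^1(\mathcal X\times\Omega)$, and let $\mathcal U\subset L^1(\mathcal X)$ be finite-dimensional. If $\int_BF(\cdot,\omega)\,d\omega\in\mathcal U$ for every measurable $B$, then $F(\cdot,\omega)\in\mathcal U$ for almost every $\omega$.

*Proof.* With $e_\ell$ and $u_\ell$ as above, the function
$$F(x,\omega)-\sum_\ell\langle u_\ell,F(\cdot,\omega)\rangle\,e_\ell(x)$$
integrates to zero over every measurable rectangle. It therefore vanishes almost everywhere. ∎

**Lemma E.3 (Volume doubling).** Let $f_1,f_2,\dots$ be vectors of norm at most $R$ in a normed space of dimension at most $d$, and let $0<\zeta\le R$. Call an index $k$ *old* if
$$f_k=\sum_{j<k}\alpha_jf_j+x\quad\text{with}\quad|\alpha_j|\le2\ \text{ for all }j\quad\text{and}\quad\zeta\sum_{j<k}|\alpha_j|+\|x\|\le2d\zeta,$$
and *new* otherwise. Then at most $d\log_2(R/\zeta)$ indices are new.

*Proof.* Let $d'\le d$ be the dimension. Choose unit vectors $e_1,\dots,e_{d'}$ of maximal absolute determinant, and normalize this determinant to one. Let $V_k$ be the largest absolute determinant of $d'$ vectors among $\zeta e_1,\dots,\zeta e_{d'},f_1,\dots,f_k$. The sequence $V_k$ is nondecreasing, with $V_0=\zeta^{d'}$ and $V_k\le R^{d'}$.

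Expand $f_k$ in a basis attaining $V_{k-1}$. If all coefficients have absolute value at most two, then $k$ is old, with $x$ collecting the terms in the vectors $\zeta e_\ell$. Otherwise, exchanging one basis vector for $f_k$ gives $V_k>2V_{k-1}$. This can happen at most $d\log_2(R/\zeta)$ times. ∎
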